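\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}{Remark}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{A certified boundary method for semi-discrete optimal transport, with optimal error rates for the Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We modify the boundary method of Dieci and Walsh and determine its accuracy. For every $p$-norm cost, every bounded density on $[0,1]^d$ and every target with $n$ atoms, the method at width $w$ uses $O(nw^{1-d})$ boxes and encloses the Wasserstein distance in an interval of length $O(n^\kappa w^2)$. Here $\kappa=\max\{1/d,\,2-p\}$ for $p<\infty$ and $\kappa=1$ for $p=\infty$, with an extra factor $(\log n)^{1/d}$ when $p=2-1/d$. Both exponents are sharp. Sampling in the boundary boxes lowers the error to order $w^{(d+3)/2}$ and, for densities bounded below, lowers the duality gap of the shifts to order $w^{d+1}$, up to logarithms. Among algorithms that access the density through dyadic boxes, our deterministic rate for the distance is optimal, and our randomized rate is optimal up to logarithms.
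\end{abstract}
\end{frontmatter}

\section{Introduction}
The boundary method of Dieci and Walsh~\cite{DW} solves a semi-discrete transport problem by refining a grid near the interfaces of the optimal partition. It needs only integrals of the source measure over boxes, and it applies to unsquared norm costs.

Three questions arise for a method of this kind: (a) the true order of its Wasserstein distance error, (b) whether it can be guaranteed to find the interfaces while using few boxes, and (c) whether the same data could be used more effectively. We answer these questions for a version of the method with a new refinement rule.

\subsection{The Monge-Kantorovich problem}
Let $\mu$ and $\nu$ be probability measures on $\R^d$. A \emph{transport plan} is a measure $\pi$ on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. For a ground cost $c$, put
\[
P(\pi):=\int c(x,y)\,d\pi(x,y),\qquad P^*:=\inf_\pi P(\pi).
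\]
When $c$ is a distance, $P^*$ is the \emph{Wasserstein distance} $W_1(\mu,\nu)$.

\subsection{Semi-discrete problem}\label{s:problem}
We make the following assumptions throughout.
\begin{center}
\fbox{\parbox{0.88\textwidth}{
(1) $\mu$ has a density $\rho\le M$ on $A=[0,1]^d$, where $d\ge2$.\\
(2) $\nu$ has masses $\nu_j>0$ at $n\ge2$ points $y_j\in\R^d$.\\
(3) $c(x,y)=\|x-y\|_p$, where $p\in[1,\infty]$.
}}
\end{center}
The density may vanish or be discontinuous, the points $y_j$ may be arbitrarily close together, and the optimal plan need not be unique. Note that $M\ge1$.

Write $c_j(x):=c(x,y_j)$ and $g_{ji}:=c_j-c_i$. We regard plans as measures on pairs $(x,j)$. The letter $C$ denotes positive constants that depend only on $d$ and $p$. Define
\[
\kappa:=\begin{cases}\max\{1/d,\,2-p\},&p<\infty,\\ 1,&p=\infty,\end{cases}
\qquad
\Lambda:=\begin{cases}n^\kappa,&p\ne2-1/d,\\ (n\log n)^{1/d},&p=2-1/d.\end{cases}
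\]
A few statements also assume $\rho\ge m>0$ on $A$. In these, $C'$ denotes constants that may depend on $d,p,n,M,m$ and $\nu_{\min}:=\min_j\nu_j$.

\subsection{Shift characterization}
For \emph{shifts} $a\in\R^n$ and $x\in\R^d$, let
\[
F_a(x):=\max_j\{a_j-c_j(x)\},\qquad s_j^a(x):=F_a(x)-a_j+c_j(x).
\]
The \emph{slacks} $s^a_j$ are nonnegative, and at each point at least one of them vanishes. We omit the superscript when $a$ is fixed. The Laguerre cell of $y_j$ is $\{x\in A: s_j(x)=0\}$. The \emph{dual value} and the \emph{gap} of $a$ are
\[
D(a):=\sum_j a_j\nu_j-\int F_a\,d\mu,\qquad G(a):=P^*-D(a).
\]
Every plan satisfies
\begin{equation}\label{e:slack}
P(\pi)-D(a)=\int s^a_j(x)\,d\pi(x,j).
\end{equation}
By Kantorovich duality~\cite[Chapter 1]{San}, there exist an optimal plan $\pi^*$ and shifts $a^*$ with $G(a^*)=0$. This holds for any probability measure on $A$. By \eqref{e:slack}, $s_j^{a^*}(x)=0$ for $\pi^*$-a.e.\ $(x,j)$.

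\subsection{Numerical approaches and earlier error bounds}
The main theorem of Dieci and Walsh~\cite[Theorem 3.25]{DW} concerns $1<p<\infty$. It assumes that the boxes of width $w$ retained by their method cover the exact interfaces and have total volume $Lw^d$. It then bounds the error by $LM\gamma_{\max}w^d$, where $\gamma_{\max}$ is controlled by $\max_{i,j}|a_i^*-a_j^*|+O(w)$.

Their Theorem 3.24 asserts that $L$ can be taken independent of $w$, which would give order $d$. That assertion is incorrect: $L$ is the number of retained boxes, and covering a hypersurface takes at least a multiple of $w^{1-d}$ boxes. With the volume corrected, their argument gives first order in general. Their experiments show a first-order computed bound together with a second-order observed error~\cite[Table 4]{DW}.

Many other methods optimize $D$ by integrating over Laguerre cells; see \cite{AHA,KMT}, and \cite{HS,DO} for norm costs. Agarwal, Raghvendra, Shirzadian and Yao~\cite{ARSY} reach additive error $\varepsilon$ in time $n^{O(d)}\log(1/\varepsilon)$ at unit diameter, given an oracle for the mass of curved regions. Given only masses of boxes, they reach relative error $\varepsilon$ in time $n\varepsilon^{-3d-2}$, up to logarithms. Replacing $\mu$ by $N$ independent samples typically gives an error of order $N^{-1/2}$~\cite{BGL}.

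On full meshes, rates above first order are known for costs with H\"older continuous gradient~\cite{BH}, and for the quadratic cost with smooth densities~\cite{JP}. Computable bounds from coarsened discrete problems appear in \cite{BM,Mag}. In particular, Maggioni~\cite{Mag} certifies accuracy $\varepsilon$ with $O(\varepsilon^{-d})$ cells, and with $O(\varepsilon^{-d/2})$ cells for the quadratic cost under a growth condition on the slacks.

Our results are as follows.
\begin{itemize}
\item With $Cnw^{1-d}$ boxes, our method encloses $P^*$ in a computed interval of length $CM\Lambda w^2$ (Theorem~\ref{t:main}). No covering hypothesis or choice of initial width is needed. For fixed $n$ and $M$, accuracy $\varepsilon$ takes $O(\varepsilon^{-(d-1)/2})$ boxes.
\item Up to logarithms, a sampled variant computes $P^*$ to order $w^{(d+3)/2}$ with the same number of boxes. If $\rho$ is bounded below, its shifts have error of order $w^{(d+1)/2}$ and gap of order $w^{d+1}$ (Theorem~\ref{t:sampled}).
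\item The exponent $\kappa$ is sharp for plans that split boxes in fixed proportions (Theorem~\ref{t:sharp}). The orders $2$ and $(d+3)/2$ are the best possible from this amount of box data (Theorem~\ref{t:lower}). In particular, no deterministic boundary method has order $d$ for all bounded densities when $d\ge3$.
\end{itemize}

Several ingredients are borrowed. Refinement along the interfaces is the idea of \cite{DW}. Rebuilding the discretization from the current slacks is done in \cite{ARSY}, where slacks are resolved additively on curved cells; we resolve them multiplicatively on boxes. The resulting contraction is a form of iterative refinement; compare the boosting methods for transshipment in \cite{Zuz}. Stratified sampling and lower bounds by random signs go back to Bakhvalov's work on quadrature; see \cite{Nov}. Box-query lower bounds for discrete transport appear in \cite{DMOSW}. The main new estimates are Theorems~\ref{t:count} and~\ref{t:defect}, which hold uniformly over all target points and all shifts.

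\section{Certified Boundary Method}
The original method discards a box when its neighbors have the same destination. We stop refining a box when every slack is constant on it up to a factor $9/8$. The decision is made again whenever the shifts change, so an early mistake can be undone.

\subsection{Interior boxes and boundary boxes}
Let $w_r:=2^{-r}$, and let $\Q_r$ be the set of closed dyadic cubes of width $w_r$ in $A$. A \emph{box} is a member of some $\Q_r$, $r\ge0$. A \emph{box integral} is a number $\int_Qf\,d\mu$, where $Q$ is a box and $f\in\{1,c_1,\dots,c_n\}$. A \emph{box sample} is a random point with law $\mu(\,\cdot\mid Q)$. As in \cite{DW}, box integrals and solutions of finite transport problems are taken to be exact.

\begin{definition}
Fix shifts $a$ and a box $Q$ with center $x_Q$. Let $i=i(Q)$ be the least index with $s_i(x_Q)=0$. Let $\lo g_{Qj}$ and $\hi g_{Qj}$ be the minimum and maximum of $g_{ji}$ on $Q$, so that
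\[
\lo s_{Qj}:=\lo g_{Qj}+a_i-a_j,\qquad \hi s_{Qj}:=\hi g_{Qj}+a_i-a_j
\]
are the minimum and maximum of $s_j-s_i$ on $Q$. The \emph{defect} of $Q$ is
\[
E_Q(a):=\max_j\big(\hi s_{Qj}-\tfrac98\,\lo s_{Qj}\big).
\]
Taking $j=i$ shows that $E_Q(a)\ge0$. We call $Q$ an \emph{interior box} if $E_Q(a)=0$, and a \emph{boundary box} otherwise.
\end{definition}

\subsection{The algorithm}
\begin{center}
\fbox{\parbox{0.9\textwidth}{
\centerline{\textbf{Certified boundary method}}
\begin{itemize}
\item[(0)] Set $a^0_j=c_j(x_A)$ for all $j$, and set $r=1$.
\item[(1)] Use the shifts $a^{r-1}$. Starting from $A$, split boundary boxes of width greater than $w_r$ into their $2^d$ children until none is left. Call the resulting partition $\T_r$.
\item[(2)] Solve the transport problem from the masses $\mu(Q)$, $Q\in\T_r$, to the masses $\nu_j$, with costs $\lo g_{Qj}$. Obtain an optimal plan $(\gamma_{Qj})$ and optimal shifts $a^r$.
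\item[(3)] Compute the bounds $P_r^-$ and $P_r^+$ of \eqref{e:bounds}.
\item[(4)] If more accuracy is wanted, increase $r$ by one and return to Step (1).
\end{itemize}
}}
\end{center}

\subsubsection{Steps (1) and (2): the partition and the shifts}
Step (1) does not involve $\mu$. By Corollary~\ref{c:extrema}, the numbers $\lo g_{Qj}$ and $\hi g_{Qj}$ are found by evaluating $g_{ji}$ at no more than $3^d$ explicit points. In Step (2), linear programming duality provides $a^r$ with
\begin{equation}\label{e:lp}
\sum_{Q,j}\gamma_{Qj}\,\lo g_{Qj}=\sum_ja^r_j\nu_j+\sum_Q\mu(Q)\min_j(\lo g_{Qj}-a_j^r).
\end{equation}
Any such $a^r$ may be used.

\subsubsection{Step (3): enclosing the Wasserstein distance}
With $\widetilde P:=\sum_{Q\in\T_r}\int_Qc_{i(Q)}\,d\mu$, set
\begin{equation}\label{e:bounds}
P_r^-:=\widetilde P+\sum_{Q,j}\gamma_{Qj}\,\lo g_{Qj},\qquad
P_r^+:=\widetilde P+\sum_{Q,j}\gamma_{Qj}\,\hi g_{Qj}.
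\end{equation}
Thus each box of $\T_r$ requires two box integrals. We also obtain a plan $\pi^r$ with marginals exactly $\mu$ and $\nu$: at each point of a box $Q$ of positive mass, it sends the fraction $\gamma_{Qj}/\mu(Q)$ to $y_j$.

\subsection{The sampled variant}\label{s:sampled}
Fix $r\ge1$. For each $Q\in\Q_r$ of positive mass, let $X_Q$ be a box sample. These samples are independent, and each is drawn only when first needed. Boxes of zero mass are ignored.

Starting from $a^0$, perform Steps (1) and (2) a total of $dr$ times, updating the shifts each time, with two changes. The finest width is always $w_r$. For each boundary box $Q$ of the partition, the cost $\lo g_{Qj}$ is replaced by $c_j(X_Q)$.

Let $\hat a$ be the final shifts. Perform Step (1) for $\hat a$, draw new independent samples $X_Q'$ in the boundary boxes of the resulting partition, and return
\begin{equation}\label{e:Phat}
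\hat P:=\sum_j\hat a_j\nu_j+\sum_Q\int_Q(c_{i(Q)}-\hat a_{i(Q)})\,d\mu-\sum_{Q\text{ boundary}}\mu(Q)\,s^{\hat a}_{i(Q)}(X_Q').
\end{equation}

\section{Mathematical support}
We first show that one iteration divides the gap by eight, up to the total defect of the partition. We then bound the number of boundary boxes and their total defect. The error bounds follow from these three facts.

\subsection{The defect and the gap}
Write $\osc_Qf:=\max_Qf-\min_Qf$. The definition of the defect gives
\begin{equation}\label{e:def}
0\le\hi g_{Qj}-\lo g_{Qj}=\hi s_{Qj}-\lo s_{Qj}\le\tfrac18\lo s_{Qj}+E_Q(a).
\end{equation}

\begin{lemma}\label{l:osc}
For all shifts $a$, boxes $Q$, points $x\in Q$ and indices $j$,
\[
s_{i(Q)}(x)\le8E_Q(a),\qquad \osc_Qs_j\le\tfrac18s_j(x)+9E_Q(a).
\]
In particular, an interior box lies in one Laguerre cell.
\end{lemma}
\begin{proof}
Let $i=i(Q)$, and choose $k$ with $s_k(x)=0$. By \eqref{e:def}, $-s_i(x)\ge\lo s_{Qk}\ge-8E_Q(a)$. For the second inequality, write $s_j=(s_j-s_i)+s_i$, and use \eqref{e:def}, the first inequality, and $\lo s_{Qj}\le s_j(x)$. \qed
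\end{proof}

\begin{lemma}\label{l:contract}
For any shifts $a=a^{r-1}$ supplied to Step (1),
\begin{gather}
P_r^-\le D(a^r)\le P^*\le P(\pi^r)\le P_r^+,\label{e:chain}\\
P_r^+-P_r^-\le\tfrac18G(a)+\sum_{Q\in\T_r}\mu(Q)E_Q(a).\label{e:contract}
\end{gather}
\end{lemma}
\begin{proof}
On $Q$ we have $c_{i(Q)}+\lo g_{Qj}\le c_j\le c_{i(Q)}+\hi g_{Qj}$. The upper bound gives $P(\pi^r)\le P_r^+$. The lower bound gives
\[
-F_{a^r}\ge c_{i(Q)}+\min_j(\lo g_{Qj}-a_j^r)\quad\text{on }Q.
\]
Integrating and using \eqref{e:lp}, we get $D(a^r)\ge P_r^-$. This proves \eqref{e:chain}.

The marginal constraints on $\gamma$ and the inequality $c_i-a_i\ge-F_a$ give
\[
\sum_{Q,j}\gamma_{Qj}\,\lo s_{Qj}
=P_r^--\sum_ja_j\nu_j-\sum_Q\int_Q(c_{i(Q)}-a_{i(Q)})\,d\mu
\le P^*-D(a).
\]
Multiplying \eqref{e:def} by $\gamma_{Qj}$ and summing proves \eqref{e:contract}. \qed
\end{proof}

\begin{rem}\label{r:general}
This proof applies to any probability measure on $A$ and any finite family of compact sets that partitions it up to null sets. In particular, some of the sets may be single points. A single point, regarded as its own center, has defect zero.
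\end{rem}

\subsection{The number of boundary boxes}
Let $L$ be an affine subspace parallel to coordinate axes, identified with $\R^k$, $k\ge1$. Let $u_i$ be the orthogonal projection of $y_i$ on $L$, and let $b_i:=\|y_i-u_i\|_p$. Then $c_i(x)=\|(x-u_i,b_i)\|_p$ on $L$. When $b_i\ne b_j$, define
\[
z_{ij}^L:=\frac{b_iu_j-b_ju_i}{b_i-b_j}\in L.
\]

\begin{lemma}\label{l:mono}
If $b_j<b_i$, then $g_{ji}$ is nondecreasing along every ray in $L$ starting at $z_{ij}^L$. If $b_j=b_i$, then $g_{ji}$ is monotone along every line in $L$ parallel to $u_j-u_i$, or vanishes on $L$ if $u_j=u_i$.
\end{lemma}
\begin{proof}
In the first case, put $z=z^L_{ij}$ and $v=(u_j-u_i)/(b_i-b_j)$. Then $z-u_i=b_iv$ and $z-u_j=b_jv$. Given a direction $\xi$, consider the convex function $\chi(t)=\|t(\xi,0)+(v,1)\|_p$, with right derivative $\chi'$. For $t>0$, the right derivatives of $c_i(z+t\xi)$ and $c_j(z+t\xi)$ are $\chi'(t/b_i)$ and $\chi'(t/b_j)$. If $b_j=0$, the latter is to be read as $\|\xi\|_p=\sup\chi'$. Since $\chi'$ is nondecreasing, the claim follows.

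In the second case, the restriction of $c_j$ to such a line is a translate of the restriction of the convex function $c_i$. Their difference is therefore monotone. \qed
\end{proof}

\begin{corollary}\label{c:extrema}
On a box $Q$, the maximum of $g_{ji}$ is attained at a vertex or at a point $z_{ij}^L\in Q$, where $L$ is the affine hull of a face of $Q$. The same holds for the minimum.
\end{corollary}
\begin{proof}
Suppose an extremal point lies in the relative interior of a face of positive dimension, with affine hull $L$, and is not $z_{ij}^L$. By Lemma~\ref{l:mono}, it lies on a segment of that face along which $g_{ji}$ is monotone, and each endpoint of which is $z_{ij}^L$ or belongs to a smaller face. One endpoint is also extremal. Induction on the dimension of the face finishes the proof. \qed
\end{proof}

Although there are about $n^2$ functions $g_{ji}$, only $4n$ points on a line matter for the relative variation of the slacks.

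\begin{lemma}\label{l:line}
Fix $a$ and a line parallel to a coordinate axis, parametrized by that coordinate. There is a set $Z$ of at most $4n$ points of the line with the following property. If the segment joining $t$ and $t'$ has distance at least $\delta>0$ from $Z$, then
\begin{equation}\label{e:harnack}
s_j(t')\le e^{C|t-t'|/\delta}s_j(t)\qquad\text{for all }j.
\end{equation}
\end{lemma}
\begin{proof}
We begin with the usual lower envelope argument~\cite{SA}. Put $f_i=c_i-a_i$, and order the indices so that $b_1\ge\dots\ge b_n$. By Lemma~\ref{l:mono}, $\{f_j<f_i\}$ is an open interval for $i<j$, possibly empty or unbounded. Hence so is $I_j:=\{f_j<\min_{i<j}f_i\}$, for $j\ge2$. Place the at most $2n-2$ endpoints of these intervals in $Z$.

On each component of the complement of these endpoints, a single $f_i$ equals $\min_jf_j$. Indeed, take the largest $i$ such that $I_i$ contains the component, or $i=1$ if there is none. On that component, $s_j=f_j-f_i$ for all $j$. We will add at most $2n$ points to $Z$ so that
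\begin{equation}\label{e:diff}
|s_j'(t)|\le Cs_j(t)/\delta\qquad\text{whenever }\operatorname{dist}(t,Z)\ge\delta.
\end{equation}
Gronwall's inequality then gives \eqref{e:harnack}.

If $p\in\{1,\infty\}$, each $f_i$ is piecewise affine with at most two corners. Add these corners. Then $s_j$ is affine and nonnegative on $(t-\delta,t+\delta)$, which gives \eqref{e:diff}.

Now let $1<p<\infty$, and suppose that all $b_i>0$. Add the points $u_1,\dots,u_n$. For each $j$ such that $s_j$ has a unique global minimizer on the line, add that minimizer too. On $(t-\delta,t+\delta)$ we have $s_j=f_j-f_i$ for some $i$. On the whole line,
\[
(f_j-f_i)'=\psi(\alpha)-\psi(\beta),\qquad
\alpha(\tau)=\frac{\tau-u_j}{b_j},\quad\beta(\tau)=\frac{\tau-u_i}{b_i},
\]
where
\[
\psi(v)=\sgn(v)|v|^{p-1}(1+|v|^p)^{1/p-1},\qquad
\psi'(v)=(p-1)|v|^{p-2}(1+|v|^p)^{1/p-2}.
\]
The function $\psi$ is odd and strictly increasing. Both $|\psi(v)|$ and $\psi'(v)$ change by at most a factor $C$ when $v\neq0$ is multiplied by a number in $[\frac12,\frac32]$.

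By reflection, it suffices to treat $s_j'(t)>0$, that is, $\alpha(t)>\beta(t)$. Suppose the affine function $\alpha-\beta$ had a zero $z\in(t-\delta,t)$. Then $z$ would be the unique global minimizer of $f_j-f_i$. Since $s_j\ge f_j-f_i$ everywhere, with equality at $z$, it would also be the unique global minimizer of $s_j$. This contradicts $z\notin Z$. Moreover, $\alpha$ and $\beta$ have no zeros in $(t-\delta,t+\delta)$. Hence, for $\tau\in[t-\delta/2,t]$,
\[
(\alpha-\beta)(\tau)\ge\tfrac12(\alpha-\beta)(t),\qquad
\frac{\alpha(\tau)}{\alpha(t)},\ \frac{\beta(\tau)}{\beta(t)}\in[\tfrac12,\tfrac32].
\]
If $\alpha(t)$ and $\beta(t)$ have opposite signs, write $s_j'=\psi(|\alpha|)+\psi(|\beta|)$. Otherwise, write
\[
s_j'=(\alpha-\beta)\int_0^1\psi'(\lambda\alpha+(1-\lambda)\beta)\,d\lambda.
\]
In both cases $s_j'(\tau)\ge s_j'(t)/C$. Integrating and using $s_j(t-\delta/2)\ge0$ gives \eqref{e:diff}.

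Finally, a line with some $b_i=0$ is a limit of parallel lines with all $b_i>0$. Pass to a subsequence along which each of the at most $4n$ points converges in $[-\infty,\infty]$, and let $Z$ consist of the finite limits. Inequality \eqref{e:harnack} passes to the limit by continuity. \qed
\end{proof}

\begin{theorem}\label{t:count}
For all $a\in\R^n$ and $r\ge0$, at most $Cnw_r^{1-d}$ members of $\Q_r$ are boundary boxes.
\end{theorem}
\begin{proof}
Let $w=w_r$. There are $w^{-d}$ boxes in all, so we may assume $nw\le1$. We set aside two families of boxes.

The faces of dimension at least two of the boxes in $\Q_r$ have at most $Cw^{2-d}$ distinct affine hulls $L$. Set aside each box containing a point $z_{ij}^L$ for such an $L$. There are at most $Cn^2w^{2-d}\le Cnw^{1-d}$ of these boxes.

The edges of the boxes lie on at most $Cw^{1-d}$ lines. Set aside each box with an edge at distance less than $Kw$ from the set $Z$ of its line. Here $K=K(d,p)$ is chosen so that $e^{C(d+1)/K}\le9/8$, with $C$ from \eqref{e:harnack}. This removes at most $Cnw^{1-d}$ further boxes.

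Let $Q$ be a remaining box, and let $\Sigma$ be the union of its edges. Any two points of $\Sigma$ are joined in $\Sigma$ by a path of length at most $(d+1)w$. Lemma~\ref{l:line} therefore gives
\[
\max_\Sigma s_j\le\tfrac98\min_\Sigma s_j\qquad\text{for all }j.
\]
Some $s_k$ vanishes at a vertex, and hence on all of $\Sigma$. By Corollary~\ref{c:extrema}, each $s_j-s_k$ attains its extrema over $Q$ on $\Sigma$. Thus $s_j\ge s_k$ on $Q$ for all $j$, so $s_k=0$ on $Q$. It follows that $\max_Qs_j\le\frac98\min_Qs_j$ for all $j$. In particular $s_{i(Q)}=0$ on $Q$, and so $E_Q(a)=0$. \qed
\end{proof}

\subsection{Bound for the total defect}
Fix $w=w_r$ and put $h:=9dw$. With $e_1,\dots,e_d$ the standard unit vectors, define
\[
\Delta f(x):=\sum_{k=1}^d\big[f(x+he_k)+f(x-he_k)-2f(x)\big],\qquad H(x):=\max_j\Delta c_j(x).
\]
If $f$ is $1$-Lipschitz in each coordinate, then
\begin{equation}\label{e:telescope}
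w^d\sum_{Q\in\Q_r}\Delta f(x_Q)\le Cw^2.
\end{equation}
Indeed, along each of the $w^{1-d}$ rows in direction $e_k$, the $k$th second differences telescope. At most $18d$ first differences remain, each of size at most $h$.

\begin{lemma}\label{l:local}
For all $a\in\R^n$ and $Q\in\Q_r$,
\[
E_Q(a)\le\tfrac18\Delta F_a(x_Q)+(3+d/4)H(x_Q).
\]
\end{lemma}
\begin{proof}
Write $x=x_Q$, $i=i(Q)$, $H=H(x)$, and $O=\{z:\|z-x\|_1\le h\}$. If $f$ is convex and the affine function $\ell$ supports $f$ at $x$, then
\begin{equation}\label{e:convex}
0\le f-\ell\le\Delta f(x)\quad\text{on }O.
\end{equation}
This holds because $f-\ell$ is largest at a vertex of $O$, and its nonnegative values at the vertices sum to $\Delta f(x)$.

Let $\ell_j$ support $c_j-a_j$ at $x$, so that $0\le c_j-a_j-\ell_j\le H$ on $O$. The convex function $\tilde F:=\max_j(-\ell_j)$ satisfies $F_a\le\tilde F\le F_a+H$ on $O$, and $\tilde F(x)=F_a(x)$. Hence
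\[
0\le\Delta\tilde F(x)\le J:=\Delta F_a(x)+2dH.
\]
Since $-\ell_i$ supports $\tilde F$ at $x$, \eqref{e:convex} gives $\ell_i-\ell_j\le\tilde F+\ell_i\le J$ on $O$.

Thus the affine function $\ell_j-\ell_i+J$ is nonnegative on $O$. Let $v\ge0$ be its value at $x$. By symmetry of $O$, it differs from $v$ by at most $v$ on $O$. Since $Q-x\subseteq\frac1{18}(O-x)$, it differs from $v$ by at most $v/18$ on $Q$. Also $|(s_j-s_i)-(\ell_j-\ell_i)|\le H$ on $Q$. Therefore
\[
\hi s_{Qj}\le\tfrac{19}{18}v-J+H,\qquad \lo s_{Qj}\ge\tfrac{17}{18}v-J-H.
\]
Since $\frac{19}{18}\le\frac98\cdot\frac{17}{18}$, we obtain $\hi s_{Qj}-\frac98\lo s_{Qj}\le J/8+3H$. \qed
\end{proof}

\begin{lemma}\label{l:H}
We have $w^d\sum_{Q\in\Q_r}H(x_Q)\le C\Lambda w^2$.
\end{lemma}
\begin{proof}
By convexity, $H\le\sum_j\Delta c_j$. Hence \eqref{e:telescope} gives the bound $Cnw^2$, which is the claim for $p\in\{1,\infty\}$.

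Let $1<p<\infty$. Put $\sigma=\max\{0,2-p\}<1$ and $\phi_k(z)=|z_k|^{-\sigma}\|z\|_p^{\sigma-1}$. For $z_k\ne0$,
\[
0\le\partial_k^2\|z\|_p\le(p-1)|z_k|^{p-2}\|z\|_p^{1-p}\le(p-1)\phi_k(z).
\]
We claim that, for all $z$,
\begin{equation}\label{e:second}
\|z+he_k\|_p+\|z-he_k\|_p-2\|z\|_p\le Ch^2(|z_k|+h)^{-\sigma}(\|z\|_p+h)^{\sigma-1}.
\end{equation}
If $\|z\|_p\le2h$, it suffices to bound the left side by $2h$. Otherwise, $\|z+te_k\|_p\ge(\|z\|_p+h)/3$ for $|t|\le h$, and this function of $t$ has an absolutely continuous derivative. The left side is then at most $Ch\int_{-h}^h\phi_k(z+te_k)\,dt$. Since $\int_{-h}^h|z_k+t|^{-\sigma}dt\le Ch(|z_k|+h)^{-\sigma}$, the claim follows.

For $z=x_Q-y_j$, the right side of \eqref{e:second} is at most $Cw^2\phi_k(x-y_j)$ for every $x\in Q$. Consequently,
\begin{equation}\label{e:Hint}
w^d\sum_QH(x_Q)\le Cw^2\sum_{k=1}^d\int_A\max_j\phi_k(x-y_j)\,dx.
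\end{equation}

For $0<u\le1$, let $U(u)$ be the supremum over $y$ of the volume of $\{x\in A:\phi_k(x-y)>1/u\}$. If $\sigma=0$, then $U(u)\le Cu^d$. If $\sigma>0$, let $t$ be the $p$-norm of the coordinates of $z=x-y$ other than $z_k$. On the set in question, $|z_k|\le\min\{u,\,u^{1/\sigma}t^{1-1/\sigma}\}$. The other coordinates range over a unit cube, so splitting at $t=u$ and $t=1$ gives
\[
U(u)\le C\Big(u^d+u^{1/\sigma}\int_u^1t^{d-1-1/\sigma}\,dt+u^{1/\sigma}\Big).
\]
In all cases, then,
\[
U(u)\le C\begin{cases}u^d,&\sigma<1/d,\\ u^d\log(2/u),&\sigma=1/d,\\ u^{1/\sigma},&\sigma>1/d.\end{cases}
\]
Each integral in \eqref{e:Hint} is at most $\Lambda+n\int_\Lambda^\infty U(1/\lambda)\,d\lambda$. In the three cases, the second term is at most $Cn\Lambda^{1-d}$, $Cn\Lambda^{1-d}\log(2\Lambda)$ and $Cn\Lambda^{1-1/\sigma}$, respectively. By the definition of $\Lambda$, each is at most $C\Lambda$. \qed
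\end{proof}

\begin{theorem}\label{t:defect}
For all $a\in\R^n$ and $r\ge0$,
\[
\sum_{Q\in\Q_r}\mu(Q)E_Q(a)\le CM\Lambda w_r^2.
\]
\end{theorem}
\begin{proof}
Since $E_Q(a)\ge0$, the sum is at most $Mw_r^d\sum_QE_Q(a)$. Apply Lemma~\ref{l:local}, then \eqref{e:telescope} with $f=F_a$, and Lemma~\ref{l:H}. \qed
\end{proof}

\subsection{Error bound for shift differences}
Let $\omega(a):=\max_{i,j}|(a_i-a_j)-(a_i^*-a_j^*)|$. Controlling shifts through a Poincar\'e inequality is a known technique; see \cite{KMT,BK}. We prove a version that covers our costs.

\begin{lemma}\label{l:shifts}
If $\rho\ge m>0$ on $A$, then $\omega(a)\le C'\big(\sqrt{G(a)}+G(a)\big)$ for all $a$.
\end{lemma}
\begin{proof}
Put $u=a-a^*$ and $t=\omega(a)/(2n)$, and assume $t>0$. Sorting the entries of $u$ gives a nonempty proper set $S$ of indices such that $u_k-u_j\ge2t$ for $k\in S$ and $j\notin S$. For such $k$ and $j$,
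\[
s_j^a\ge s_j^a-s_k^a=s_j^{a^*}-s_k^{a^*}+u_k-u_j\ge2t-s_k^{a^*}.
\]
Let $f=\min_{k\in S}s_k^{a^*}$, a $C$-Lipschitz function on $A$. By \eqref{e:slack},
\[
G(a)\ge t\,\theta,\qquad\theta:=\pi^*\{(x,j):j\notin S,\ f(x)\le t\}.
\]
If $\mu\{f>t\}\le\nu_{\min}/2$, then $\theta\ge\nu_{\min}/2$.

Otherwise, note that $\pi^*$ sends mass to $S$ only from $\{f=0\}$. Thus both $\{f=0\}$ and $\{f>t\}$ have volume at least $\nu_{\min}/(2M)$. The $L^1$ Poincar\'e inequality on $A$, applied to $\min\{f,t\}$, shows that $\{0<f<t\}$ has volume at least $t\nu_{\min}/(CM)$. Hence $\theta\ge mt\nu_{\min}/(CM)$.

In both cases $\min\{t,t^2\}\le C'G(a)$, which implies the claim. \qed
\end{proof}

\subsection{The Wasserstein distance error}
\begin{theorem}\label{t:main}
Under the assumptions of Section~\ref{s:problem}, the first $r\ge1$ iterations of the certified boundary method examine at most $Cnw_r^{1-d}$ boxes in total. They produce
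\[
P_r^-\le D(a^r)\le P^*\le P(\pi^r)\le P_r^+,\qquad\text{with}\qquad P_r^+-P_r^-\le CM\Lambda w_r^2.
\]
If $\rho\ge m>0$ on $A$, then also $\omega(a^r)\le C'w_r$.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:count}, iteration $r$ examines at most $1+2^d\sum_{l<r}Cnw_l^{1-d}\le Cnw_r^{1-d}$ boxes. Summing over the iterations changes only the constant.

On $A$ we have $|c_j-a^0_j|\le d/2$. Hence $s_j^{a^0}\le d$, and $G(a^0)\le d$ by \eqref{e:slack}. Put $\Gamma_0=d$ and $\Gamma_r=P_r^+-P_r^-$ for $r\ge1$, so that $G(a^r)\le\Gamma_r$ by \eqref{e:chain}. All boundary boxes of $\T_r$ belong to $\Q_r$. Lemma~\ref{l:contract} and Theorem~\ref{t:defect} therefore give
\[
4^r\Gamma_r\le\tfrac12\,4^{r-1}\Gamma_{r-1}+CM\Lambda.
\]
Thus $4^r\Gamma_r\le d+2CM\Lambda$ for all $r$. The last assertion follows from Lemma~\ref{l:shifts}. \qed
\end{proof}

\begin{theorem}\label{t:sampled}
Under the same assumptions, the sampled variant uses at most $Cnr\,w_r^{1-d}$ box integrals and box samples, and
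\begin{equation}\label{e:rand}
\E|\hat P-P^*|\le CM\Big(\sqrt{nr\Lambda}\;w_r^{(d+3)/2}+nr\,w_r^{d+1}\Big).
\end{equation}
If $\rho\ge m>0$ on $A$, then also
\begin{equation}\label{e:rand2}
\E\big[P^*-D(\hat a)\big]\le C'r\,w_r^{d+1},\qquad \E\,\omega(\hat a)\le C'\sqrt r\;w_r^{(d+1)/2}.
\end{equation}
\end{theorem}
\begin{proof}
The count follows from Theorem~\ref{t:count}, as above. Write $w=w_r$ and $\eta=w^{d+1}$.

\emph{Reduction to a sampling error.} We may regard all samples $X_Q$ as drawn in advance. Let $\hat\mu=\sum_{Q\in\Q_r}\mu(Q)\delta_{X_Q}$, and let $\hat D$ be the dual value for $\hat\mu$. Almost surely, $\hat\mu$ and $\mu$ give the same mass to every box of width at least $w$.

Adding a constant to the costs of one source does not change the optimal shifts. Each round of the sampled variant is therefore an instance of Remark~\ref{r:general} for $\hat\mu$, with each boundary box replaced by its sample point. All defects are zero, so each round divides the gap for $\hat\mu$ by at least eight. Hence $\hat D(a^*)-\hat D(\hat a)\le d\,8^{-dr}\le d\eta$. With
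\[
f_a:=F_a-F_{a^*},\qquad\zeta(a):=\int f_a\,d(\mu-\hat\mu),
\]
this gives
\begin{equation}\label{e:basic}
G(\hat a)\le d\eta+\zeta(\hat a).
\end{equation}

\emph{The sampling error at fixed shifts.} For fixed $a$, the variable $\zeta(a)$ is a sum of independent centered terms. The term for $Q$ lies in an interval of length $\mu(Q)\osc_Qf_a$. Hoeffding's inequality~\cite{Hoe} gives, for $t>0$,
\begin{equation}\label{e:hoeffding}
\mathbb P(\zeta(a)>t)\le e^{-2t^2/V(a)},\qquad V(a):=\sum_{Q\in\Q_r}\big(\mu(Q)\osc_Qf_a\big)^2.
\end{equation}
For every $j$, $f_a$ differs from $s_j^a-s_j^{a^*}$ by a constant. Apply Lemma~\ref{l:osc} to both slacks, and integrate with respect to $\pi^*$ over the pairs $(x,j)$ with $x\in Q$. This yields
\begin{equation}\label{e:oscf}
\mu(Q)\osc_Qf_a\le\tfrac18\int_{x\in Q}s_j^a(x)\,d\pi^*(x,j)+9\mu(Q)\big(E_Q(a)+E_Q(a^*)\big).
\end{equation}
The left side is also at most $CM\eta$, because $f_a$ is $C$-Lipschitz. By \eqref{e:slack} and Theorem~\ref{t:defect},
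\begin{equation}\label{e:V}
V(a)\le CM\eta\,\big(G(a)+M\Lambda w^2\big).
\end{equation}

\emph{A union bound.} Let $\mathcal N=a^0+([-d,0]^n\cap\eta\mathbb Z^n)$, so that $\log|\mathcal N|\le Cnr$. For every $a$ there is $a'\in\mathcal N$ with
\begin{equation}\label{e:net}
|\zeta(a)-\zeta(a')|\le2\eta,\qquad G(a')\le G(a)+2\eta.
\end{equation}
To see this, add a constant to $a$ so that $\max_j(a_j-a_j^0)=0$. This changes neither $\zeta$ nor $G$, and it makes $F_a\ge-d/2$ on $A$. Raising each entry below $a_j^0-d$ to that value leaves $F_a$ unchanged on $A$ and does not increase $G$. Rounding then gives \eqref{e:net}.

We now use a standard localization argument. Suppose that constants $v,\varepsilon\ge\eta$ satisfy $V(a)\le v(G(a)+\varepsilon)$ on $\mathcal N$, and put
\[
\Xi:=\max_{a\in\mathcal N}\frac{\max\{\zeta(a),0\}^2}{G(a)+\varepsilon}.
\]
By \eqref{e:hoeffding}, $\mathbb P(\Xi>t)\le|\mathcal N|e^{-2t/v}$, so $\E\,\Xi\le Cnrv$. By \eqref{e:basic} and \eqref{e:net},
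\[
G(\hat a)\le(d+2)\eta+\sqrt{\Xi\,(G(\hat a)+3\varepsilon)}
\le(d+2)\eta+\tfrac12G(\hat a)+\tfrac12\Xi+\sqrt{3\Xi\varepsilon}.
\]
Consequently,
\begin{equation}\label{e:loc}
\E\,G(\hat a)\le C\big(nrv+\sqrt{nrv\varepsilon}\big).
\end{equation}

\emph{Proof of \eqref{e:rand}.} By \eqref{e:V}, we may take $v=CM\eta$ and $\varepsilon=M\Lambda w^2$. Then \eqref{e:loc} bounds $\E\,G(\hat a)$ by the right side of \eqref{e:rand}.

Now condition on $\hat a$. We have $-F_{\hat a}=c_i-\hat a_i-s_i^{\hat a}$ for every $i$, and $s^{\hat a}_{i(Q)}$ vanishes on interior boxes. Thus \eqref{e:Phat} has conditional mean $D(\hat a)$. On a boundary box, Lemma~\ref{l:osc} and the Lipschitz bound give $0\le s^{\hat a}_{i(Q)}\le\min\{8E_Q(\hat a),\,dw\}$. The conditional variance of $\hat P$ is therefore at most
\[
CM\eta\sum_{Q\in\Q_r}\mu(Q)E_Q(\hat a)\le CM^2\Lambda w^{d+3}.
\]
This proves \eqref{e:rand}.

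\emph{Proof of \eqref{e:rand2}.} For $a\in\mathcal N$ we have $G(a)\le G(a^0)+d\le2d$. Lemma~\ref{l:shifts} then gives $\omega(a)^2\le C'G(a)$. By \eqref{e:oscf}, the boxes of $\Q_r$ that are interior for both $a$ and $a^*$ contribute at most $CM\eta G(a)$ to $V(a)$. By Theorem~\ref{t:count}, there are at most $Cnw^{1-d}$ other boxes. On each of them $\osc_Qf_a\le\omega(a)$, because
\[
\min_j(a_j-a_j^*)\le f_a\le\max_j(a_j-a_j^*).
\]
They contribute at most $CnM^2\eta\,\omega(a)^2$. Hence $V(a)\le C'\eta G(a)$ on $\mathcal N$. Taking $v=C'\eta$ and $\varepsilon=\eta$ in \eqref{e:loc} proves the first bound in \eqref{e:rand2}. The second follows from Lemma~\ref{l:shifts}, Jensen's inequality and $r\eta\le1$. \qed
\end{proof}

\begin{rem}
The order $d+1$ in \eqref{e:rand2} concerns the dual value $D(\hat a)$. Evaluating that number exactly requires one integration over the Laguerre cells of $\hat a$. From the same amount of box data alone, the order $(d+3)/2$ cannot be improved, as the next section shows.
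\end{rem}

\section{Exact examples and lower bounds}
In the examples of this section, each point is sent to a nearest target. Thus $a^*=0$ and $P^*=\int\min_jc_j\,d\mu$.

\subsection{Dependence on the number of targets}
A \emph{box plan of width $w_r$} is a plan that, within each $Q\in\Q_r$, splits all points among the targets in the same proportions. The plan $\pi^r$ is one example, and any assignment of whole boxes is another.

\begin{theorem}\label{t:sharp}
Let $\mu$ be uniform on $A$. For every $n\ge2$ there is a target with at most $n$ atoms such that every box plan $\pi$ of width $w\le1/(4n)$ satisfies
\[
P(\pi)-P^*\ge n^\kappa w^2/C.
\]
\end{theorem}
\begin{proof}
When $a^*=0$, \eqref{e:slack} gives
\begin{equation}\label{e:boxplan}
P(\pi)-P^*\ge\sum_Q\min_j\int_Qs_j\,dx,\qquad s_j=c_j-\varphi,\quad\varphi:=\min_ic_i,
\end{equation}
where the sum is over boxes of width $w$. Below, $1/\lambda$ is the largest power of two for which the configuration has at most $n$ points. In particular, $w\le\lambda/4$.

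Let $p<\infty$ and $T=\{(k-\frac16)\lambda:k=0,\dots,1/\lambda\}$. We use two configurations: $T\times\{0\}^{d-1}$, for which we set $R=1$, and $T^d$, for which we set $R=\lambda$. In each case the nearest-target cells are slabs or rectangles, and we take their volumes as the masses $\nu_j$. On $A$ we have $\varphi\le dR$.

The planes $x_1=(k+\frac13)\lambda$, $0\le k<1/\lambda$, meet $\lambda^{-1}w^{1-d}$ boxes. They cut each of these boxes in the ratio $1:2$. Fix such a box $Q$ and any target $y_j$. Consider the points of $Q$ on the opposite side of the plane from $y_j$, at distance at least $w/6$ from it. They fill at least one sixth of $Q$.

At such a point, $x_1$ is at distance at least $\lambda/2+w/6$ from the first coordinate of $y_j$, and within $\lambda/2$ of an element of $T$. Replacing the first coordinate of $y_j$ by that element gives another target. Hence
\[
c_j^p\ge\varphi^p+\delta,\qquad\delta:=(\lambda/2)^{p-1}w/6.
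\]
Since $\varphi^p+\delta\le CR^p$, we get $s_j\ge(\varphi^p+\delta)^{1/p}-\varphi\ge(\lambda/R)^{p-1}w/C$. By \eqref{e:boxplan},
\[
P(\pi)-P^*\ge\lambda^{p-2}R^{1-p}w^2/C.
\]
This is at least $n^{2-p}w^2/C$ for the first configuration and $n^{1/d}w^2/C$ for the second. The second requires $n\ge2^d$; for smaller $n$ the first suffices.

For $p=\infty$, take the targets $(k\lambda-3,\,k\lambda+3,\,0,\dots,0)$, $k=0,\dots,1/\lambda$. On $A$, their costs are
\[
3+\tfrac12(x_1-x_2)+\big|\tfrac12(x_1+x_2)-k\lambda\big|.
\]
The cells are slabs separated by the planes $x_1+x_2=(2k+1)\lambda$, and we again take their volumes as masses. At least $\lambda^{-1}w^{1-d}/C$ boxes are centered on these planes. In such a box, each $s_j$ is at least $|x_1+x_2-(2k+1)\lambda|$ on one side of the plane. Thus $\int_Qs_j\,dx\ge w^{d+1}/C$, and \eqref{e:boxplan} gives $nw^2/C$. \qed
\end{proof}

In the slab configurations, the interfaces cross at least $nw^{1-d}/C$ boxes. By Lemma~\ref{l:osc}, these are boundary boxes, so Theorem~\ref{t:count} is sharp as well.

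\subsection{Accuracy of arbitrary box algorithms}
We now allow any algorithm that chooses its queries adaptively and does unlimited computation.

\begin{theorem}\label{t:lower}
There is a target with two atoms in the interior of $A$ for which the following lower bounds on the error in $P^*$ hold, in the worst case over densities $\frac12\le\rho\le\frac32$.
\begin{itemize}
\item[(a)] A deterministic algorithm that uses any number of box integrals, all over boxes of width at least $w_r$, has error at least $w_r^2/C$.
\item[(b)] A deterministic algorithm that uses at most $N\ge1$ box integrals has error at least $N^{-2/(d-1)}/C$.
\item[(c)] A randomized algorithm that uses at most $N\ge1$ box integrals and box samples has expected error at least $N^{-1/2-2/(d-1)}/C$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $y_1=(\frac1{12},\frac14,\dots,\frac14)$ and $y_2=(\frac7{12},\frac14,\dots,\frac14)$, with masses $\frac13$ and $\frac23$. Put $u=x_1-\frac13$, $S=c_1+c_2$ and $g=c_1-c_2$. Then $S$ is even in $u$, $g$ is odd in $u$, and $ug\ge0$.

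Near the patch $\{\frac13\}\times[\frac38,\frac7{16}]^{d-1}$, the functions $S$ and $g$ are smooth and $\partial_1g\ge1/C$. There, $\partial_2S\ge1/C$ if $p<\infty$, and $S$ is constant if $p=\infty$. Let $w$ be a dyadic width below a small constant depending on $d$ and $p$. The patch is covered by $K=(16w)^{1-d}$ boxes $Q$ of width $w$, each of which it cuts in the ratio $1:2$.

On the slab $\{x\in Q:|u|\le w/3\}$, define
\[
f_1=\sgn(|u|-w/6),\qquad f_2=\sgn(x_2-(x_Q)_2),
\]
and extend both by zero. They are even in $u$ and have integral zero. Since $S$ differs by $O(w^2)$ from its value at $u=0$, we have $|\int f_1S|\le Cw^{d+2}$. For $p<\infty$, also $\int f_2S\ge w^{d+1}/C$. Hence there is $\beta$ with $|\beta|\le Cw$ such that $f=f_1-\beta f_2$ satisfies $\int fS=0$. For $p=\infty$, take $\beta=0$.

By parity, $\int fg=0$, and $f$ has integral zero on each side of the plane $u=0$. Furthermore, $\int f_1|g|\ge w^{d+1}/C$ and $\int|f_2g|\le Cw^{d+1}$. So $\int f|g|\ge w^{d+1}/C$ for small $w$. Since $\min\{c_1,c_2\}=(S-|g|)/2$, a suitable multiple $f_Q$ of $f$ satisfies $|f_Q|\le\frac12$ and
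\[
\int_{u<0}f_Q=\int_{u>0}f_Q=\int f_Qc_1=\int f_Qc_2=0,\qquad
\int f_Q\min\{c_1,c_2\}=\tau w^{d+1},
\]
where $\tau=\tau(d,p)>0$ is the same for all $Q$.

For signs $\sigma_Q=\pm1$, let $\rho_\sigma=1+\sum_Q\sigma_Qf_Q$. The two sides of the plane still have masses $\frac13$ and $\frac23$, so they form an optimal partition. Therefore
\[
P^*(\rho_\sigma)=\int_A\min\{c_1,c_2\}\,dx+\tau w^{d+1}\sum_Q\sigma_Q.
\]
Box integrals over boxes of width at least $w$ do not depend on $\sigma$, whereas $P^*$ varies by $2\tau Kw^{d+1}\ge w^2/C$. Taking $w$ to be a small fixed dyadic fraction of $w_r$ proves (a).

A query on a box of width at most $w$ depends on at most one sign. A sample from a larger box can be generated by first choosing a sub-box of width $w$, with probabilities independent of $\sigma$, and then sampling in it. Hence every query can be answered by consulting at most one sign. Choose the largest admissible $w$ with $K\ge2N$, so that $w\ge N^{-1/(d-1)}/C$.

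For (b), run the algorithm with all signs equal to $+1$, and then reverse the signs it did not consult. Its output is unchanged, while $P^*$ changes by at least $\tau Kw^{d+1}\ge w^2/C$.

For (c), choose the signs independently and uniformly. Condition on the consulted signs and on all other randomness used by the algorithm and the sampler. At least $K/2$ signs remain independent and uniform. By symmetry and Khintchine's inequality, their sum has expected distance at least $\sqrt K/C$ from any constant. The error averaged over $\sigma$ is thus at least $\tau w^{d+1}\sqrt K/C\ge w^{(d+3)/2}/C$, and the same bound holds for some fixed $\sigma$. \qed
\end{proof}

\subsection{Scaling behavior}
Fix $n$ and $M\ge3/2$, and consider targets with at most $n$ atoms. By Theorems~\ref{t:main} and~\ref{t:lower}, the best worst-case error attainable deterministically from $N$ box integrals has order exactly $N^{-2/(d-1)}$. By Theorems~\ref{t:sampled} and~\ref{t:lower}, randomization and box samples improve this to $N^{-1/2-2/(d-1)}$, up to a power of $\log N$.

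The arithmetic cost is close to the number of boxes. Testing a box takes $Cn$ evaluations of the ground cost. A transport problem with $N$ sources and $n$ targets can be solved in $O(Nn^2(\log N+n\log n))$ operations~\cite{Bre}, and optimal shifts then follow from a shortest path computation on the targets. For fixed $n$ and $W=1/w_r$, the deterministic method therefore takes $O(W^{d-1}\log W)$ operations. This is the dependence on $W$ that Dieci and Walsh extrapolated from their experiments~\cite[Section 4.5]{DW}.

\section{Conclusions and future work}
Refining according to the relative variation of the slacks gives a boundary method with a certified second-order error for every $p$-norm and every bounded density. Sampling in the boundary boxes raises the order to $(d+3)/2$, up to a logarithm. Both orders are the best possible for this amount of dyadic box data.

Our upper bounds concern the modified method; we have not analyzed the original neighbor rule or run numerical tests. We do not know whether the factor $(\log n)^{1/d}$ at $p=2-1/d$, or the logarithms in Theorem~\ref{t:sampled}, can be removed. It would also be useful to extend Theorem~\ref{t:count} to general norms.

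\end{document}
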